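# CP-logic with Countably Many Laws: Transfinite Probability Trees and Their Relation to Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem on CP-logic, due to Vennekens, Denecker and Bruynooghe, concerns finite theories. It says that every probability tree satisfying temporal precedence generates the distribution of the well-founded models of the theory's instances. We extend it to countable theories, with function symbols, first-order preconditions and arbitrary outcome distributions. The trees may then be transfinite, and the firing order need not be measurable. We also replace temporal precedence by a weaker condition. For any firing order, the error is at most the probability that the well-founded model is not total, plus the *regret*: the upper probability that the reason for some firing is later withdrawn. The error equals the regret if the first probability is zero, every law leaves a mark of its firing, and every precondition is split into a positive and a negative part, as a conjunction of literals is.

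We then prove a converse: temporal precedence can be satisfied if and only if a simple transformation of the theory is sound. Finally, a theory with quantifier-free preconditions that admits temporal precedence can be executed in $\omega$ steps with arbitrarily small error in total variation, although error zero can require any countable ordinal number of steps.

## 1 Introduction

A probabilistic logic program can be read in two ways. On the static reading, all random choices are made at once and the resulting logic program is evaluated. On the dynamic reading, the rules are causal laws that fire one by one, so that a probability tree unfolds in the sense of Shafer (1996). Vennekens, Denecker and Bruynooghe (2009), henceforth VDB, introduced CP-logic to formalise the second reading, and proved that it agrees with the first. More precisely, suppose that a finite theory is *valid*, meaning that it has a tree obeying a rule called *temporal precedence*. Then all its instances have total well-founded models, and every such tree generates the distribution of these models (VDB, Sections 6.2 and 8.2).

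This theorem has three limitations. It needs finitely many ground laws, a restriction that VDB list as future work. Temporal precedence is sufficient, but it rejects some correct trees. And the theorem has no converse that says which theories are valid.

The following story shows why the first limitation is more than a technicality.

> *A plant has sensors $0,1,2,\dots$ The signal of sensor $n$ must cross $n+1$ relays, each of which passes it on with probability $0.5$. A signal that gets through sets off the alarm. If the alarm is not set off, the plant is declared safe.*

With a successor function, four causal laws describe the story:

$$
\begin{aligned}
&\forall n\ \ Reach(n,0).\\
&\forall n\,\forall m\ \ (Reach(n,m+1):0.5)\leftarrow Reach(n,m).\\
&\forall n\ \ Alarm\leftarrow Reach(n,n+1).\\
&Safe\leftarrow\neg Alarm.
\end{aligned}
\tag{1}
$$

Statically, $Safe$ has probability $\prod_{k\ge1}(1-2^{-k})\approx0.289$. Dynamically, the last law cannot fire at any finite time without risk, since some sensor is still unexamined. A correct tree must therefore continue after infinitely many steps. This raises the question of what the probabilities in such a tree are, and whether they depend on the firing order.

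We address all three limitations, for arbitrary countable theories.

- Theorem 1 bounds the difference between the two readings for *every* firing order. Theorem 2 shows that the bound is exact for sound, marked theories with split preconditions.
- Theorem 3 extends the theorem of VDB to countable theories and supplies its converse.
- Theorem 4 gives, for sound theories with split preconditions, one firing rule that has regret zero whenever any measurable order does.
- Theorems 5 and 6 show, for valid theories with quantifier-free preconditions, that transfinite time is unnecessary for approximation but can be necessary for exactness.

Section 2 fixes notation. Section 3 defines the language and its trees, and Section 4 treats negation. Section 5 relates the trees to logic programs. Section 6 discusses the choice of an order and the length of a process, and Section 7 covers related work. The proofs are collected in Appendix A.

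## 2 Preliminaries

### 2.1 Some concepts from logic

Fix a countable set $At$ of ground atoms. An *interpretation* is a subset of $At$, and the space $2^{At}$ carries its usual Borel sets. *Formulas* are built from atoms by negation and by countable conjunction and disjunction. This covers first-order sentences over a countable Herbrand universe. A formula is *quantifier-free* if all its conjunctions and disjunctions are finite. Exogenous atoms are assumed to have been replaced by their truth values in a fixed context.

We write $\varphi(I,J)$ if $\varphi$ is true when positive occurrences of atoms are evaluated in $I$ and negative occurrences in $J$. Thus $a(I,J)$ means $a\in I$, and $(\neg\varphi)(I,J)$ means that $\varphi(J,I)$ fails. This relation is Borel, monotone in $I$ and antitone in $J$, and $\varphi(I,I)$ means $I\models\varphi$. For $I\subseteq J$, the pair $(I,J)$ is a three-valued interpretation. In it, $\varphi$ is true iff $\varphi(I,J)$, and $\varphi$ is not false iff $\varphi(J,I)$.

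A formula is *split* if it has the form $\psi\wedge\neg\chi$ with $\psi$ and $\chi$ free of negation. Positive formulas and conjunctions of literals can be written in this way. For split $\varphi$,

$$
\text{if } I\subseteq M \text{ and } I\models\varphi,\text{ then }\ \varphi(I,M)\iff M\models\varphi. \tag{2}
$$

### 2.2 Some concepts from probability theory

Let $\mathbb P$ be the product measure on a countable product of probability spaces. A *rectangle* is a product of measurable sets, all but finitely many of which are the whole factor. A set is *strictly measurable* if it is in the $\sigma$-algebra generated by the rectangles, and *measurable* if it is in the completion. The outer measure $\mathbb P^*(X)$ is the infimum of $\sum_n\mathbb P(W_n)$ over all countable covers of $X$ by rectangles $W_n$. The inner measure is $\mathbb P_*(X)=1-\mathbb P^*(X^c)$.

We use Lévy's upward theorem: if increasing $\sigma$-algebras $\mathcal F_k$ generate $\mathcal F$, then $\mathbb P(A\mid\mathcal F_k)\to\mathbb P(A\mid\mathcal F)$ almost surely.

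We also use *exhaustion*. Given countably many increasing sequences $(X_\alpha)_{\alpha<\omega_1}$ of measurable sets, there is one countable $\alpha$ such that $X_{\alpha+1}\setminus X_\alpha$ is null in all of them. This holds because a non-decreasing real function on $\omega_1$ is eventually constant.

## 3 A logic of countably many causal laws

### 3.1 Syntax

**Definition 1 (theory).** A *law* $r$ consists of a formula $\varphi_r$, its *precondition*; a probability space $(O_r,P_r)$ of *outcomes*; and a measurable map $e_r:O_r\to2^{At}$ giving the *effect* of each outcome. We put $H_r=\bigcup_o e_r(o)$. A *theory* is a countable family of laws.

A law $(a_1:p_1)\vee\dots\vee(a_n:p_n)\leftarrow\varphi$ has one outcome with effect $\{a_i\}$ for each $i$. If $\sum p_i<1$, it has one more outcome, whose effect is empty. Non-ground laws stand for their ground instances. A *classical* theory, the kind studied by VDB, is a finite family of such laws over a finite set of atoms, with all $p_i>0$.

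Definition 1 also permits continuous outcomes. For example, a law may draw a real number $x$ and cause all atoms $Below(q)$ with $q$ rational and $x<q$.

### 3.2 Semantics

A *state* $s$ is a partial function that assigns outcomes $s_r\in O_r$ to some laws. Its interpretation is $I(s)=\bigcup_{r\in\operatorname{dom}s}e_r(s_r)$. A law $r$ is *enabled* in $s$ if $r\notin\operatorname{dom}s$ and $I(s)\models\varphi_r$. A state is *final* if no law is enabled in it.

A *history* is a sequence $h=(r_\xi,o_\xi)_{\xi<\alpha}$ of distinct laws with outcomes. Its length $\alpha$ is a countable ordinal, and $h|\xi$ is its initial segment of length $\xi$. Its state $[h]$ maps $r_\xi$ to $o_\xi$. We abbreviate $I([h])$ to $I(h)$.

**Definition 2 (weak execution model).** A *weak execution model* is a non-empty set $\mathcal T$ of histories, closed under initial segments, with the following properties.

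- If $h\in\mathcal T$ and $[h]$ is final, then $h$ has no proper extension in $\mathcal T$. We call $h$ a *leaf*.
- If $h\in\mathcal T$ and $[h]$ is not final, then one enabled law $r$ *fires* in $h$. This means that the children of $h$ are exactly the histories $h(r,o)$ with $o\in O_r$.
- A history of limit length is in $\mathcal T$ if all its proper initial segments are.

Nothing is assumed about how the law that fires depends on $h$. Since there may be uncountably many nodes at a limit level, this dependence need not be measurable. We therefore define probabilities by betting, following Ville (1939) and Shafer and Vovk (2019).

**Definition 3 (upper probability).** A *supermartingale* on $\mathcal T$ is a map $K:\mathcal T\to[0,\infty]$ such that:

- if $r$ fires in $h$, then $o\mapsto K(h(r,o))$ is measurable and its $P_r$-integral is at most $K(h)$;
- if $h$ has limit length $\alpha$, then $K(h)\le\liminf_{\xi\to\alpha}K(h|\xi)$.

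The *upper probability* $\overline P_{\mathcal T}(E)$ of a set $E$ of leaves is the infimum of $K(\emptyset)$ over all supermartingales with $K\ge1$ on $E$.

For a Borel set $B$ of interpretations, put

$$
\overline\pi_{\mathcal T}(B)=\overline P_{\mathcal T}\{\ell: I(\ell)\in B\},\qquad \underline\pi_{\mathcal T}(B)=1-\overline\pi_{\mathcal T}(B^c).
$$

If these agree for all $B$, we write $\pi_{\mathcal T}$ for their common value.

A *selection* $\sigma$ is a state defined on all laws. The selections form the space $\Omega=\prod_rO_r$, with product measure $\mathbb P$. Starting at the root and always taking the outcome that $\sigma$ prescribes, we reach a leaf $\ell_{\mathcal T}(\sigma)$. It is the only leaf whose state is contained in $\sigma$. We call $\mathcal T$ *measurable* if, for each law $r$, the set of $\sigma$ for which $r$ fires in $\ell_{\mathcal T}(\sigma)$ is measurable.

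For a state $s$ and a strictly measurable set $A$, let $\mathbb P(A\mid s)$ be the probability of obtaining a member of $A$ when $s$ is completed by independent outcomes for the remaining laws.

**Proposition 1.** *For every weak execution model $\mathcal T$, the set function $\overline P_{\mathcal T}$ is monotone and finitely subadditive. For every set $E$ of leaves, $\overline P_{\mathcal T}(E)+\overline P_{\mathcal T}(E^c)\ge1$ and*

$$
\mathbb P_*(\ell_{\mathcal T}^{-1}E)\le\overline P_{\mathcal T}(E)\le\mathbb P^*(\ell_{\mathcal T}^{-1}E).
$$

*Proof.* See Section A.1.

So for measurable $\mathcal T$, the function $\pi_{\mathcal T}$ exists and is the distribution of $I(\ell_{\mathcal T}(\sigma))$. For a classical theory, it is the usual sum of products of edge probabilities.

## 4 Negation, temporal precedence and regret

With negation, different firing orders can give different distributions. VDB resolve this by making a law wait until a three-valued estimate of the future shows its precondition to be settled.

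For a state $s$, let $V(s)$ be the least set $J\supseteq I(s)$ such that

$$
r\notin\operatorname{dom}s\ \text{ and }\ \varphi_r(J,I(s))\quad\Longrightarrow\quad H_r\subseteq J. \tag{3}
$$

The pair $(I(s),V(s))$ is what VDB call the *potential*. As in their Appendix A.1, only laws that have not yet fired contribute to it. A law $r$ is *ready* in $s$ if $r\notin\operatorname{dom}s$ and $\varphi_r(I(s),V(s))$. Every ready law is enabled.

**Definition 4 (execution model).** A history $h=(r_\xi,o_\xi)_{\xi<\alpha}$ is *orderly* if each $r_\xi$ is ready in $[h|\xi]$. A weak execution model satisfies *temporal precedence*, and is called an *execution model*, if its non-orderly leaves have upper probability zero. A theory is *valid* if it has an execution model.

In a classical theory every leaf has positive probability, so these are the notions of VDB. Our weaker condition compares a precondition with what actually happens later, instead of with an estimate.

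**Definition 5 (regret).** A leaf $\ell=(r_\xi,o_\xi)_{\xi<\alpha}$ is *justified* if $\varphi_{r_\xi}(I(\ell|\xi),I(\ell))$ for all $\xi<\alpha$. The *regret* $\rho(\mathcal T)$ is the upper probability of the unjustified leaves.

For split preconditions, (2) gives a simple reading: a leaf is justified iff the precondition of every law that fired still holds at the end.

**Example 1.** Consider the theory

$$
(a:0.5)\vee(b:0.5)\leftarrow c.\qquad c\leftarrow\neg d.\qquad d\leftarrow a\wedge b.
$$

Here $V(\emptyset)=\{a,b,c,d\}$, so no law is ready at the root and the theory is not valid. Yet $d$ can never be caused. The only weak execution model fires the second law and then the first, and its regret is zero.

## 5 The relation to logic programs

### 5.1 The instance based semantics

Fix a selection $\sigma$. Call $I$ *closed relative to* $J$ if $\varphi_r(I,J)$ implies $e_r(\sigma_r)\subseteq I$ for every law $r$. Let $\Gamma_\sigma(J)$ be the least such $I$. It is the least fixpoint of the monotone map $I\mapsto\bigcup\{e_r(\sigma_r):\varphi_r(I,J)\}$. The operator $\Gamma_\sigma$ is antitone, and its fixpoints are the *stable models* of the instance chosen by $\sigma$.

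The *well-founded model* of this instance is the pair $(L_\sigma,U_\sigma)$, where $L_\sigma$ is the least fixpoint of $\Gamma_\sigma^2$ and $U_\sigma=\Gamma_\sigma(L_\sigma)$ (Van Gelder 1993; Denecker and Vennekens 2007). Note that $\Gamma_\sigma(U_\sigma)=L_\sigma$. The model is *total* if $L_\sigma=U_\sigma$. We shall use that

$$
\Gamma_\sigma(Y)\subseteq X\ \text{ and }\ Y\subseteq\Gamma_\sigma(X)\quad\Longrightarrow\quad L_\sigma\subseteq X\ \text{ and }\ Y\subseteq U_\sigma. \tag{4}
$$

Indeed, the premises give $\Gamma_\sigma^2(X)\subseteq X$. Hence $L_\sigma\subseteq X$ and $U_\sigma\supseteq\Gamma_\sigma(X)\supseteq Y$. In particular $L_\sigma\subseteq U_\sigma$, and every stable model lies between these two sets.

**Proposition 2.** *The maps $\sigma\mapsto L_\sigma$ and $\sigma\mapsto U_\sigma$ are measurable.*

*Proof.* See Section A.1.

**Definition 6 (instance based semantics).** For a theory $C$ and a Borel set $B$, put

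$$
\mu_C(B)=\mathbb P(L_\sigma=U_\sigma\in B),\qquad u(C)=\mathbb P(L_\sigma\ne U_\sigma).
$$

The theory is *sound* if $u(C)=0$.

### 5.2 Equivalence of the two semantics

**Theorem 1 (equivalence).** *Let $C$ be any theory and $\mathcal T$ any weak execution model of $C$. For every Borel set $B$ of interpretations,*

$$
\mu_C(B)-\rho(\mathcal T)\ \le\ \underline\pi_{\mathcal T}(B)\ \le\ \overline\pi_{\mathcal T}(B)\ \le\ \mu_C(B)+\rho(\mathcal T)+u(C).
$$

*In particular, if $C$ is sound and $\rho(\mathcal T)=0$, then $\pi_{\mathcal T}$ exists and equals $\mu_C$.*

*Proof.* See Section A.2.

The theory of Example 1 is sound. Theorem 1 therefore applies to it, although the theorem of VDB does not.

A premature firing can go unnoticed when its effect also has another cause. To exclude this, call a theory *marked* if each law $r$ has an atom $m_r$ that belongs to every effect of $r$ and to no effect of another law. Any theory can be marked with fresh atoms, without changing its trees, their regret, or its soundness.

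**Theorem 2 (exactness).** *Let $C$ be a sound, marked theory with split preconditions. For every weak execution model $\mathcal T$,*

$$
\max_{B\ \mathrm{Borel}}\ |\overline\pi_{\mathcal T}(B)-\mu_C(B)|=\rho(\mathcal T).
$$

*Hence $\pi_{\mathcal T}=\mu_C$ if and only if $\rho(\mathcal T)=0$.*

*Proof.* See Section A.2.

**Example 2.** VDB give the following sound but invalid theory:

$$
(a:0.5)\vee(b:0.5)\leftarrow c.\qquad c\leftarrow\neg a.\qquad c\leftarrow\neg b.
$$

Whichever law fires first loses its precondition with probability $0.5$. So once the theory is marked, every weak execution model has error at least $0.5$. Without marks, all of them generate $\mu_C$. The marks in Theorem 2 are thus needed.

Splitness is needed as well. In the marked version of $\{a\leftarrow\neg b\vee b.\ \ b.\}$, firing the first law first gives regret $1$ and error $0$.

### 5.3 Validity

For a theory $C$, the *guarded theory* $\widehat C$ has a fresh atom $F_r$ for each law $r$ of $C$. It consists of $C$ together with the deterministic laws

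$$
F_r\leftarrow\varphi_r.\qquad\qquad H_r\leftarrow F_r\wedge\neg F_r.
$$

The second law, the *guard*, has the whole set $H_r$ as its effect. It never fires. Its role is to prevent the possible effects of $r$ from being declared false while it is undecided whether $r$ fires. The selections of $\widehat C$ can be identified with those of $C$.

**Theorem 3 (temporal precedence).** *Let $C$ be any theory.*

1. *Every execution model of $C$ has regret zero.*
2. *$C$ is valid if and only if $\widehat C$ is sound.*
3. *If $C$ is valid, then $C$ is sound, every execution model $\mathcal T$ satisfies $\pi_{\mathcal T}=\mu_C$, and some execution model is measurable.*

*Proof.* See Section A.3.

For classical theories, item 3 is the theorem of VDB, and item 2 is its missing converse.

Call $C$ *stratified* if there is a map $\lambda$ from atoms to ordinals such that $\lambda(a)\ge\lambda(b)$ whenever $a\in H_r$ and $b$ occurs in $\varphi_r$, with strict inequality if $b$ occurs negatively.

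**Corollary 1.** *A theory is valid in each of the following cases.*

1. *It is stratified.*
2. *Every selection has a total well-founded model, and every law is unconditional or has an outcome with effect $H_r$.*

*Proof.* See Section A.3.

Case 1 covers all positive theories and theory (1). Case 2 shows that a classical theory whose conditional laws have a single head atom is valid if and only if it is sound.

In case 2, "every selection" cannot be weakened to "almost every selection". The laws $(a_n:0.5)\leftarrow\neg a_{n+1}$, for $n\in\mathbb N$, form a sound theory, since almost surely infinitely many of them select the empty effect. But none of them is ready at the root.

## 6 Discussion

### 6.1 Choosing a firing order

Regret is a property of a finished tree, whereas temporal precedence says what to do in each state. There is also a rule of the second kind for regret.

Enumerate the laws. For each $r$, fix a strictly measurable set $A_r$ that equals $\{\sigma:L_\sigma\models\varphi_r\}$ up to a null set. In a state $s$, the *cautious* weak execution model fires the first enabled law $r$ with $\mathbb P(A_r\mid s)=1$. If there is no such law, it fires the first enabled law.

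**Theorem 4 (the cautious order).** *Let $C$ be a sound theory with split preconditions. If some measurable weak execution model of $C$ has regret zero, then the cautious one is measurable and has regret zero.*

*Proof.* See Section A.4.

By Theorem 2, if such a theory is also marked, then the cautious rule generates $\mu_C$ whenever any measurable firing order does.

### 6.2 The length of a process

Call a weak execution model *ordinary* if all its leaves have length at most $\omega$.

**Theorem 5 (approximation by ordinary trees).** *Let $C$ have quantifier-free preconditions, let $\mathcal T$ be a measurable weak execution model of $C$, and let $\varepsilon>0$. There is an ordinary, measurable weak execution model $\mathcal T'$ with*

$$
\mathbb P\big([\ell_{\mathcal T'}(\sigma)]\ne[\ell_{\mathcal T}(\sigma)]\big)\le\rho(\mathcal T)+\varepsilon.
$$

*In particular, if $C$ is valid, then $\mathcal T'$ can be chosen so that $|\pi_{\mathcal T'}(B)-\mu_C(B)|\le\varepsilon$ for all Borel sets $B$ simultaneously.*

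*Proof.* See Section A.4.

The bound concerns the entire infinite interpretation, including properties that depend on infinitely many atoms. The next result shows that $\varepsilon$ cannot be zero.

**Theorem 6 (transfinite time is necessary).**

1. *The stratified theory (1) has no ordinary weak execution model with $\pi_{\mathcal T}=\mu_C$.*
2. *For every countable ordinal $\alpha$ there is a stratified theory $C$, whose preconditions are single literals, such that every weak execution model with $\pi_{\mathcal T}=\mu_C$ has a leaf of length $\alpha$ and positive probability.*

*Proof.* See Section A.5.

## 7 Related work

### 7.1 Causal processes and logic programs

The closest work is VDB. Weak execution models, the potential, stratification and the comparison of branches with selections all come from there. Lemma 2(a) below is a transfinite form of their argument. Weitkämper (2026) studies causal processes that are unbounded in time, but these are deterministic, and his stable model theorem is for positive programs.

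For deterministic programs, the idea that a derivation yields a stable model when its reasons persist is due to earlier work, notably Liu et al. (2010). Lemma 1 is a version of that fact. The safe inductions of Bogaerts et al. (2018) also use a semantic condition to decide when a rule may be applied, without probabilities.

### 7.2 Infinite probabilistic programs

The static semantics goes back to Sato (1995). Riguzzi (2016) treats normal programs with function symbols, and Azzolini et al. (2021) add continuous variables. These works define probabilities of queries and do not compare firing orders.

Independence of the order is known for several versions of generative Datalog. Bárány et al. (2017) allow infinite outcomes, for discrete programs without negation. Grohe et al. (2022) allow continuous distributions, again without negation. Alviano et al. (2023) allow stable negation. The last two papers treat infinite outcomes as errors. Our results handle negation and infinite outcomes together, the combination that forces transfinite time. They do not subsume those of Grohe et al., whose rule instances may be indexed by real numbers and so be uncountably many.

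### 7.3 Probabilistic tools

Definition 3 adapts game-theoretic probability to ordinal time. The exhaustion argument for measurability of fixpoints is standard; see, for example, Niwiński et al. (2023). Lemma 3 is a form of the strong Markov property of stopping sets (Rozanov 1982). Lévy's theorem has been combined with probability thresholds before, for instance in the construction of strategies by Kiefer et al. (2020).

## 8 Conclusions and future work

The causal and the logic programming semantics agree on every valid countable theory, and validity is the soundness of the guarded theory. For sound theories, the error of an arbitrary firing order is at most its regret, with equality for marked theories with split preconditions.

**Measurability.** Theorems 1 to 3 place no measurability condition on the tree. Theorems 4 and 5 assume that the given tree is measurable, and we have not determined whether this is needed.

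**Computation.** The firing rules behind Theorems 4 and 5 use conditional probabilities, and we do not claim that these are computable. It would be useful to identify classes of theories for which they can be bounded effectively.

## Appendix A. Proofs of the theorems

### A.1 The two semantics are well defined

**Proof of Proposition 1.** Monotonicity is clear. Subadditivity holds because the sum of two supermartingales is a supermartingale.

Given a supermartingale $K$, we build a branch along which $K\le K(\emptyset)$. At a non-leaf $h$, some child has value at most $K(h)$, since the average over the children is at most $K(h)$. At limits, the second clause of Definition 3 preserves the bound. The branch ends in a leaf because no law fires twice. So the set of all leaves has upper probability at least $1$, and $\overline P_{\mathcal T}(E)+\overline P_{\mathcal T}(E^c)\ge1$.

For a rectangle $W=\prod_rW_r$ we have

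$$
\mathbb P(W\mid s)=\prod_{r\in\operatorname{dom}s}1_{W_r}(s_r)\prod_{r\notin\operatorname{dom}s}P_r(W_r). \tag{5}
$$

Hence $h\mapsto\mathbb P(W\mid[h])$ satisfies the first clause of Definition 3 with equality. Only finitely many laws matter in (5). So if $h$ has limit length, then $\mathbb P(W\mid[h|\xi])=\mathbb P(W\mid[h])$ for all sufficiently large $\xi$.

Now cover $\ell_{\mathcal T}^{-1}E$ by rectangles $W^1,W^2,\dots$ and put $K(h)=\sum_n\mathbb P(W^n\mid[h])$. The first clause holds for $K$ by monotone convergence. The second holds because each finite partial sum at a limit node is already attained at all sufficiently late predecessors.

If $\ell\in E$, then every selection extending $[\ell]$ has leaf $\ell$, and so lies in some $W^n$. Thus $K(\ell)\ge1$, and $\overline P_{\mathcal T}(E)\le K(\emptyset)=\sum_n\mathbb P(W^n)$. This proves the upper bound. The lower bound follows from

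$$
\overline P_{\mathcal T}(E)\ge1-\overline P_{\mathcal T}(E^c)\ge1-\mathbb P^*(\ell_{\mathcal T}^{-1}E^c).\qquad\square
$$

**Proof of Proposition 2.** Let $\Phi_\sigma$ be monotone operators on $2^{At}$ such that $\sigma\mapsto\Phi_\sigma(Y(\sigma))$ is measurable whenever $Y$ is. The iterates $Y_\alpha(\sigma)=\bigcup_{\beta<\alpha}\Phi_\sigma(Y_\beta(\sigma))$ are increasing, and they are measurable for countable $\alpha$. By exhaustion, applied to the sets $\{\sigma:a\in Y_\alpha(\sigma)\}$, there is a countable $\alpha$ with $Y_\alpha=Y_{\alpha+1}$ almost surely. The least fixpoint of $\Phi_\sigma$ then equals $Y_\alpha(\sigma)$ almost surely, so it is measurable.

Apply this first to $\Phi_\sigma(I)=\bigcup\{e_r(\sigma_r):\varphi_r(I,J(\sigma))\}$, for a measurable $J$. It shows that $\sigma\mapsto\Gamma_\sigma(J(\sigma))$ is measurable. Applying it next to $\Gamma_\sigma^2$ gives the claim for $L_\sigma$, and hence for $U_\sigma$. $\square$

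### A.2 The error of a firing order

**Lemma 1.** *If $\ell$ is a justified leaf and $[\ell]\subseteq\sigma$, then $L_\sigma\subseteq I(\ell)\subseteq U_\sigma$.*

*Proof.* Put $M=I(\ell)$. By (4), it suffices to show that $\Gamma_\sigma(M)=M$.

If $\varphi_r(M,M)$, then $r$ has fired, because $[\ell]$ is final. So $e_r(\sigma_r)\subseteq M$. Thus $M$ is closed relative to $M$, and $\Gamma_\sigma(M)\subseteq M$.

Conversely, we show $I(\ell|\xi)\subseteq\Gamma_\sigma(M)$ by induction on $\xi$. Limit steps are unions. At a successor step, justification and monotonicity give $\varphi_{r_\xi}(\Gamma_\sigma(M),M)$. Hence the effect of $r_\xi$ is contained in $\Gamma_\sigma(M)$. $\square$

**Proof of Theorem 1.** Suppose that $\ell_{\mathcal T}(\sigma)$ is justified and its interpretation is in $B$. By Lemma 1, either $L_\sigma\ne U_\sigma$ or $L_\sigma=U_\sigma\in B$. These selections lie in a measurable set of probability $u(C)+\mu_C(B)$. Proposition 1 therefore gives

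$$
\overline\pi_{\mathcal T}(B)\le\mu_C(B)+u(C)+\rho(\mathcal T).
$$

Apply this to $B^c$ and use $\mu_C(B^c)+u(C)=1-\mu_C(B)$. The result is $\underline\pi_{\mathcal T}(B)\ge\mu_C(B)-\rho(\mathcal T)$. The middle inequality is part of Proposition 1. $\square$

**Proof of Theorem 2.** By Theorem 1, no difference exceeds $\rho(\mathcal T)$. Let

$$
B=\{I: m_r\in I\text{ and }I\not\models\varphi_r\text{ for some }r\}.
$$

A total well-founded model $M$ satisfies $M=\bigcup\{e_r(\sigma_r):M\models\varphi_r\}$. So $m_r\in M$ implies $M\models\varphi_r$, and $\mu_C(B)=0$.

On the other hand, $m_r\in I(\ell)$ iff $r$ fires in $\ell$. By (2), a leaf is thus unjustified iff its interpretation is in $B$. Hence $\overline\pi_{\mathcal T}(B)=\rho(\mathcal T)$. $\square$

### A.3 Temporal precedence

Hats refer to $\widehat C$. For a state $s$, write $F[s]=\{F_r:r\in\operatorname{dom}s\}$.

**Lemma 2.** *Let $h$ be an orderly history with state $s\subseteq\sigma$.*

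*(a) We have $I(s)\subseteq L_\sigma\subseteq U_\sigma\subseteq V(s)$.*

*(b) If no law is ready in $s$, then $\widehat L_\sigma=I(s)\cup F[s]$ and $\widehat U_\sigma\cap At=V(s)$. In this case the following are equivalent: $s$ is final; $V(s)=I(s)$; $\widehat L_\sigma=\widehat U_\sigma$.*

*Proof.* (a) Let $t\subseteq\sigma$ be a state with $I(t)\subseteq L_\sigma$. Then $V(t)$ is closed relative to $L_\sigma$. Indeed, $\varphi_r(V(t),L_\sigma)$ implies $\varphi_r(V(t),I(t))$. The effect $e_r(\sigma_r)$ is then contained in $I(t)$ if $r\in\operatorname{dom}t$, and in $V(t)$ by (3) otherwise. So $U_\sigma\subseteq V(t)$.

If moreover $r$ is ready in $t$, then $\varphi_r(L_\sigma,U_\sigma)$, so $e_r(\sigma_r)\subseteq\Gamma_\sigma(U_\sigma)=L_\sigma$. Induction along $h$, with unions at limits, proves (a).

(b) We first repeat this argument for $\widehat C$. Let $t\subseteq\sigma$ satisfy $I(t)\cup F[t]\subseteq\widehat L_\sigma$, and put

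$$
Z=V(t)\cup\{F_r:\varphi_r(V(t),I(t))\}.
$$

Then $Z$ is closed relative to $\widehat L_\sigma$. For the original laws this follows as in (a), and for the laws $F_r\leftarrow\varphi_r$ it is immediate. The precondition of a guard requires $F_r\in Z\setminus\widehat L_\sigma$. In that case $r\notin\operatorname{dom}t$ and $\varphi_r(V(t),I(t))$, so $H_r\subseteq V(t)$ by (3).

Hence $\widehat U_\sigma\cap At\subseteq V(t)$. A law $r$ that is ready in $t$ therefore satisfies $\varphi_r(\widehat L_\sigma,\widehat U_\sigma)$, so $\widehat L_\sigma$ contains both $F_r$ and $e_r(\sigma_r)$. Induction along $h$ gives

$$
X:=I(s)\cup F[s]\subseteq\widehat L_\sigma,\qquad\widehat U_\sigma\cap At\subseteq V(s).
$$

For the reverse inclusions, put $Y=V(s)\cup F[s]$. We verify the two premises of (4).

First, $X$ is closed relative to $Y$. If $\varphi_r(X,Y)$, then $r\in\operatorname{dom}s$, since no law is ready. So $X$ contains $F_r$ and $e_r(\sigma_r)$. No guard applies, as $X\subseteq Y$. Thus $\widehat\Gamma_\sigma(Y)\subseteq X$.

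Second, let $G=\widehat\Gamma_\sigma(X)$. From $X\subseteq\widehat L_\sigma$ we get $G\supseteq\widehat U_\sigma\supseteq X$. Suppose that $r\notin\operatorname{dom}s$ and $\varphi_r(G\cap At,I(s))$. Then $F_r\in G\setminus X$, so the guard yields $H_r\subseteq G$. Thus $G\cap At$ satisfies (3), and $Y\subseteq G$.

Now (4) gives $\widehat L_\sigma\subseteq X$ and $Y\subseteq\widehat U_\sigma$, which proves the two equalities.

It remains to prove the equivalences. If $s$ is final, then $I(s)$ satisfies (3), so $V(s)=I(s)$. If $V(s)=I(s)$, then enabled laws are ready, so $s$ is final. In that case $\widehat L_\sigma$ and $\widehat U_\sigma$ agree on $At$, and each contains $F_r$ iff $I(s)\models\varphi_r$. So they are equal. Finally, $\widehat L_\sigma=\widehat U_\sigma$ implies $V(s)=I(s)$ by the two equalities. $\square$

**Proof of Theorem 3.** Let $\ell$ be an orderly leaf and $\sigma\supseteq[\ell]$. Applying Lemma 2(a) to $\ell$ and to $\ell|\xi$ gives $I(\ell)\subseteq U_\sigma\subseteq V([\ell|\xi])$. Readiness of $r_\xi$ therefore implies $\varphi_{r_\xi}(I(\ell|\xi),I(\ell))$. So orderly leaves are justified, which proves item 1.

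Let $\mathcal T$ be an execution model. By Proposition 1, its orderly leaves have upper probability $1$. If $\ell_{\mathcal T}(\sigma)$ is orderly, Lemma 2 shows that the well-founded models of both $C$ and $\widehat C$ are total for $\sigma$. This condition on $\sigma$ is measurable, so by Proposition 1 it has probability $1$. Thus $C$ and $\widehat C$ are sound. Item 1 and Theorem 1 give $\pi_{\mathcal T}=\mu_C$.

Conversely, let $\widehat C$ be sound. Enumerate the laws. Let $\mathcal T_0$ fire the first ready law if there is one, and otherwise the first enabled law. Take $\sigma$ with $\widehat L_\sigma=\widehat U_\sigma$, and let $h$ be the first node on its branch in which no law is ready. Then $h$ is orderly. By Lemma 2(b), $h$ is a leaf, and the laws fired in it are those with $F_r\in\widehat L_\sigma$. This holds for almost all $\sigma$. So $\mathcal T_0$ is an execution model by Proposition 1, and it is measurable by Proposition 2. $\square$

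**Proof of Corollary 1.** Let $s$ be the state of an orderly history in which no law is ready. We show that $V(s)=I(s)$. Then $s$ is final, so all leaves of $\mathcal T_0$ are orderly.

*Case 1.* Suppose that $V(s)\ne I(s)$. Let $\gamma$ be the least level of an atom in $V(s)\setminus I(s)$, and put $J=I(s)\cup\{a\in V(s):\lambda(a)>\gamma\}$. As $J$ is a proper subset of $V(s)$, it violates (3). So there are $r\notin\operatorname{dom}s$ and $a\in H_r\setminus J$ with $\varphi_r(J,I(s))$.

By monotonicity and (3), $a\in V(s)$, and hence $\lambda(a)=\gamma$. The atoms of $\varphi_r$ have level at most $\gamma$, where $J$ agrees with $I(s)$. Those that occur negatively have level below $\gamma$, where $I(s)$ agrees with $V(s)$. So $\varphi_r(I(s),V(s))$, and $r$ is ready. This is a contradiction.

*Case 2.* All unconditional laws are in $\operatorname{dom}s$, since they would otherwise be ready. So $s$ extends to a selection $\tau$ with $e_r(\tau_r)=H_r$ for all $r\notin\operatorname{dom}s$. As no law is ready, $\Gamma_\tau(V(s))\subseteq I(s)$.

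By Lemma 2(a), $\Gamma_\tau(I(s))\supseteq U_\tau\supseteq I(s)$. The set $\Gamma_\tau(I(s))$ satisfies (3) by the choice of $\tau$, so it contains $V(s)$. Now (4) and totality give $V(s)\subseteq U_\tau=L_\tau\subseteq I(s)$. $\square$

### A.4 Firing by thresholds

A *stopping map* $S$ assigns to each selection $\sigma$ a state $S(\sigma)\subseteq\sigma$, subject to two conditions:

- $S(\tau)=S(\sigma)$ whenever $\tau\supseteq S(\sigma)$;
- each set $\{\sigma:r\in\operatorname{dom}S(\sigma)\}$ is strictly measurable.

Let $\mathcal F_S$ be the $\sigma$-algebra of those strictly measurable sets that are unions of level sets of $S$.

**Lemma 3.** *For a stopping map $S$ and a strictly measurable set $A$, the function $\sigma\mapsto\mathbb P(A\mid S(\sigma))$ is $\mathcal F_S$-measurable and is a version of $\mathbb P(A\mid\mathcal F_S)$.*

*Proof.* By the $\pi$–$\lambda$ theorem, we may assume that $A$ is a rectangle. Measurability then follows from (5).

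Let $R$ be the finite set of laws that $A$ constrains, and let $Z\in\mathcal F_S$. For $Q\subseteq R$, put

$$
Z_Q=\{\sigma\in Z:R\setminus\operatorname{dom}S(\sigma)=Q\}.
$$

Changing the coordinates in $Q$ of a member of $Z_Q$ does not change $S$. So $Z_Q$ does not depend on these coordinates. Integrating them out and using (5) gives

$$
\mathbb P(A\cap Z_Q)=\int_{Z_Q}\mathbb P(A\mid S(\sigma))\,d\mathbb P.
$$

Summing over $Q$ completes the proof. $\square$

In particular,

$$
Z\in\mathcal F_S\ \text{ and }\ \mathbb P(A\mid S)\ge1-\delta\text{ on }Z\quad\Longrightarrow\quad\mathbb P(Z\setminus A)\le\delta\,\mathbb P(Z). \tag{6}
$$

**Lemma 4.** *Let $\mathcal T$ be measurable. For each $r$, let $A_r$ be strictly measurable and equal, up to a null set, to $\{\sigma:r\text{ fires in }\ell_{\mathcal T}(\sigma)\}$. Let $S$ be a stopping map. For almost every $\sigma$ the following holds. If $\ell_{\mathcal T}(\sigma)$ is justified and $S(\sigma)\subsetneq[\ell_{\mathcal T}(\sigma)]$, then some law $r$ enabled in $S(\sigma)$ has $\mathbb P(A_r\mid S(\sigma))=1$.*

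*Proof.* Let $N$ be a strictly measurable null set outside which all $A_r$ are exact. By Lemma 3, $\mathbb P(N\mid S(\sigma))=0$ for almost every $\sigma$. Take such a $\sigma$ that satisfies the hypothesis, and put $s=S(\sigma)$ and $\ell=\ell_{\mathcal T}(\sigma)$.

Let $r=r_\xi$ be the first law of $\ell$ outside $\operatorname{dom}s$. Then $[\ell|\xi]\subseteq s$. So the branch of every $\tau\supseteq s$ passes through $\ell|\xi$, where $r$ fires. Every such $\tau$ is in $A_r\cup N$, and therefore $\mathbb P(A_r\mid s)=1$.

Finally, $\varphi_r(I(\ell|\xi),I(\ell))$ and $I(\ell|\xi)\subseteq I(s)\subseteq I(\ell)$ imply $I(s)\models\varphi_r$. So $r$ is enabled in $s$. $\square$

The procedures below start from the empty state and take unions at limits. At each step they use the current state to choose at most one new law $r$, and they add the pair $(r,\sigma_r)$. The choice depends only on which laws are enabled and on the values $\mathbb P(A_r\mid\cdot)$. By induction and Lemma 3, the state after any fixed countable number of steps is a stopping map.

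**Proof of Theorem 4.** Let $\mathcal T$ be measurable with regret zero. By (2), whether a leaf is justified depends only on its state. The selections with an unjustified leaf thus form a measurable set, which is null by Proposition 1. By Lemma 1 and soundness, $I(\ell_{\mathcal T}(\sigma))=L_\sigma$ almost surely. For a justified leaf, the laws fired are exactly those whose precondition holds at the end. So the sets $A_r$ of Section 6.1 satisfy the hypothesis of Lemma 4.

At each step, add the first enabled law $r$ with $\mathbb P(A_r\mid s)=1$, where $s$ is the current state, and do nothing if there is no such law. Let $S_\alpha$ be the state after $\alpha$ steps. By exhaustion, $S_\alpha=S_{\alpha+1}$ almost surely for some countable $\alpha$.

Apply (6) with $\delta=0$ to each law and each of the countably many earlier steps. Almost surely, every $r\in\operatorname{dom}S_\alpha(\sigma)$ has $\sigma\in A_r$. Hence $S_\alpha(\sigma)\subseteq[\ell_{\mathcal T}(\sigma)]$ almost surely. By Lemma 4, a proper inclusion would almost surely allow one more step. So the two states are almost surely equal.

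The procedure follows the cautious tree and almost surely reaches a final state. The cautious tree therefore has the same leaf state as $\mathcal T$ almost surely. It is thus measurable, and by (2) its leaves are almost surely justified. Proposition 1 gives regret zero. $\square$

**Proof of Theorem 5.** We may assume that $C$ is not empty. Choose sets $A_r$ as in Lemma 4, and numbers $\delta_r>0$ with $\sum_r\delta_r\le\varepsilon/2$. Choose also a sequence $c_0,c_1,\dots$ of laws in which each law occurs infinitely often.

*The first procedure.* At step $k$, add $r=c_k$ if it is enabled in the current state $S_k$ and $\mathbb P(A_r\mid S_k)\ge1-\delta_r$. Let $S_\omega=\bigcup_kS_k$. Since preconditions are quantifier-free, each has the same truth value in $I(S_k)$ as in $I(S_\omega)$ for all large $k$.

The $\sigma$-algebras $\mathcal F_{S_k}$ increase, and they generate some $\mathcal F\subseteq\mathcal F_{S_\omega}$. For a rectangle $A$, (5) shows that $\mathbb P(A\mid S_\omega)$ is the pointwise limit of $\mathbb P(A\mid S_k)$, so it is $\mathcal F$-measurable. By the $\pi$–$\lambda$ theorem, it is $\mathcal F$-measurable for every strictly measurable $A$. Lemma 3 then makes it a version of $\mathbb P(A\mid\mathcal F)$. Lévy's theorem gives, almost surely and for all $r$,

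$$
\mathbb P(A_r\mid S_k)\longrightarrow\mathbb P(A_r\mid S_\omega). \tag{7}
$$

Let $D$ be the set of $\sigma$ such that $\sigma\notin A_r$ for some $r\in\operatorname{dom}S_\omega(\sigma)$. For fixed $r$, the sets "$r$ is added at step $k$" are disjoint and belong to $\mathcal F_{S_k}$. By (6), $\mathbb P(D)\le\sum_r\delta_r\le\varepsilon/2$.

Consider the measurable set $G=\{\sigma:S_\omega(\sigma)=[\ell_{\mathcal T}(\sigma)]\}$. We claim that almost every $\sigma\notin D$ with a justified leaf is in $G$. For almost every $\sigma\notin D$ we have $S_\omega(\sigma)\subseteq[\ell_{\mathcal T}(\sigma)]$. If the inclusion is proper and the leaf is justified, Lemma 4 provides a law $r$ enabled in $S_\omega$ with $\mathbb P(A_r\mid S_\omega)=1$. For all large $k$, this law is enabled in $S_k$, and by (7) it passes its threshold. It is therefore added at some step, which contradicts $r\notin\operatorname{dom}S_\omega$.

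So, apart from a null set, all members of $\Omega\setminus(G\cup D)$ have unjustified leaves. The lower bound in Proposition 1 gives $\mathbb P(\Omega\setminus(G\cup D))\le\rho(\mathcal T)$. Hence

$$
\mathbb P(G)\ge1-\rho(\mathcal T)-\varepsilon/2.
$$

*The second procedure.* Outside $G$, the state $S_\omega$ need not be final. We repair this with deadlines. On $G$ the state $S_\omega$ is final, so each law is enabled in only finitely many $S_k$. We can thus choose $n_r$ such that

$$
D_r=\{\sigma\in G:r\text{ is enabled in }S_k(\sigma)\text{ for some }k\ge n_r\}
$$

has probability at most $\delta_r$.

At step $k$, the second procedure adds $r=c_k$ if $r$ is enabled and either passes its threshold or has $k\ge n_r$. On $G\setminus\bigcup_rD_r$, it makes the same steps as the first procedure. This set has probability at least $1-\rho(\mathcal T)-\varepsilon$.

For every $\sigma$, the second procedure ends in a final state. Indeed, a law enabled in the limit would be enabled at all late steps, and would be added after its deadline.

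Let $\mathcal T'$ consist of the initial segments of the histories that the second procedure produces. The procedure reads $\sigma_r$ only when it adds $r$, so the law that follows a history depends on that history alone. Thus $\mathcal T'$ is a weak execution model. It is ordinary and measurable, and it satisfies the stated bound.

If $C$ is valid, take for $\mathcal T$ a measurable execution model, which exists and has regret zero by Theorem 3. Then $\pi_{\mathcal T'}$ and $\mu_C$ are the distributions of two random interpretations that differ with probability at most $\varepsilon$. $\square$

### A.5 Lower bounds on the length

**Proof of Theorem 6.** *Item 1.* Suppose that $\mathcal T$ is ordinary and $\pi_{\mathcal T}=\mu_C$. Since $Safe$ has positive probability, its law fires in some node $h$, and $h$ has finite length. Choose a sensor $n$ none of whose laws has fired in $h$.

Consider the selections that extend $[h]$ and let the first $n+1$ relays of this sensor succeed. They form a set of positive probability. Their leaves contain $Safe$ and, being final, also contain $Alarm$. By Proposition 1, $Safe\wedge Alarm$ has positive upper probability. But its probability under $\mu_C$ is zero.

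*Item 2.* Choose $p_\beta\in(0,1)$, for $\beta<\alpha$, with $\sum_\beta p_\beta<\infty$. Let $C$ consist of the laws

$$
r_\beta:\ (a_\beta:p_\beta)\leftarrow\neg b_\beta\quad(\beta<\alpha),\qquad\qquad b_\beta\leftarrow a_\gamma\quad(\gamma<\beta<\alpha).
$$

It is stratified by $\lambda(b_\beta)=2\cdot\beta$ and $\lambda(a_\beta)=2\cdot\beta+1$. A stable model that contains $a_\gamma$ contains $b_\beta$ for all $\beta>\gamma$, and hence contains no later $a_\beta$. So $\mu_C$ gives probability zero to the interpretations that contain two of the atoms $a_\beta$.

Let $\sigma_0$ select the empty effect for every $r_\beta$. It has probability $\prod_\beta(1-p_\beta)>0$. On its branch no atom becomes true, so exactly the laws $r_\beta$ fire.

Suppose that $r_\beta$ fires before $r_\gamma$ on this branch, for some $\gamma<\beta$. Let $\sigma$ differ from $\sigma_0$ only by selecting $a_\beta$ and $a_\gamma$. This selection also has positive probability. Its branch follows that of $\sigma_0$ until $r_\beta$ fires, and then $a_\beta$ becomes true. The atom $b_\gamma$ never becomes true, so $r_\gamma$ fires as well and causes $a_\gamma$. By Proposition 1, this contradicts $\pi_{\mathcal T}=\mu_C$.

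Hence the laws $r_\beta$ fire in increasing order, and $\ell_{\mathcal T}(\sigma_0)$ has length $\alpha$. $\square$

## References

Alviano, M., Lanzinger, M., Morak, M. and Pieris, A. 2023. Generative Datalog with stable negation. In *Proc. PODS*. arXiv:2206.12247.

Azzolini, D., Riguzzi, F. and Lamma, E. 2021. A semantics for hybrid probabilistic logic programs with function symbols. *Artificial Intelligence* 294.

Bárány, V., ten Cate, B., Kimelfeld, B., Olteanu, D. and Vagena, Z. 2017. Declarative probabilistic programming with Datalog. *ACM Transactions on Database Systems* 42(4).

Bogaerts, B., Vennekens, J. and Denecker, M. 2018. Safe inductions and their applications in knowledge representation. *Artificial Intelligence* 259.

Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *Proc. LPNMR*.

Grohe, M., Kaminski, B. L., Katoen, J.-P. and Lindner, P. 2022. Generative Datalog with continuous distributions. *Journal of the ACM* 69(6). arXiv:2001.06358.

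Kiefer, S., Mayr, R., Shirmohammadi, M. and Totzke, P. 2020. Strategy complexity of parity objectives in countable MDPs. arXiv:2007.05065.

Liu, L., Pontelli, E., Son, T. C. and Truszczyński, M. 2010. Logic programs with abstract constraint atoms: The role of computations. *Artificial Intelligence* 174.

Niwiński, D., Parys, P. and Skrzypczak, M. 2023. On the computability of measures of regular sets of infinite trees. arXiv:2304.12158.

Riguzzi, F. 2016. The distribution semantics for normal programs with function symbols. *International Journal of Approximate Reasoning* 77.

Rozanov, Yu. A. 1982. *Markov Random Fields*. Springer.

Sato, T. 1995. A statistical learning method for logic programs with distribution semantics. In *Proc. ICLP*, 715–729.

Shafer, G. 1996. *The Art of Causal Conjecture*. MIT Press.

Shafer, G. and Vovk, V. 2019. *Game-Theoretic Foundations for Probability and Finance*. Wiley.

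Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47(1).

Vennekens, J., Denecker, M. and Bruynooghe, M. 2009. CP-logic: A language of causal probabilistic events and its relation to logic programming. *Theory and Practice of Logic Programming* 9(3), 245–308.

Ville, J. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars.

Weitkämper, F. 2026. Logic programming semantics for causal processes. arXiv:2607.21233.
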